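\documentclass[aps,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Imitative rules for complex network generation:\\ distances, clustering and Hebbian communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study networks of $V$ nodes that carry independent binary attributes and are linked with a probability given by an arbitrary increasing function of the set of attributes they share. The Hebbian kernel of Agliari and Barra is one such imitative rule.
At finite connectivity, every imitative rule with mean degree $\bar z>1$ connects a positive fraction of the pairs, and almost all connected pairs are within distance $(1+o(1))\log V/\log\bar z$.
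Clustering is much more rigid. If all attributes have the same frequency, of order $V^{-\theta}$ with $\theta>0$, the largest expected clustering coefficient that any imitative rule can give to nodes of expected degree of order $V^\kappa$ has order $V^{-\dist(1-\kappa,\,\theta\mathbb Z)}$. In particular, finite connectivity and non-vanishing clustering coexist only if $1/\theta$ is an integer.
For polynomially many attributes with arbitrary frequencies $O(V^{-\theta})$, the only source of non-vanishing clustering among nodes of comparable degree is a Hebbian kernel built on conjunctions of attributes. If the connectivity is also finite, the network is locally a tree of finite communities, and replica symmetric equations solve its Ising ferromagnet exactly.
\end{abstract}

\maketitle

Many networks are held together by similarity: two people, documents or cells interact because they have something in common. Hidden-variable models make this precise by giving each node a random label and letting a rule decide which labels are linked \cite{hidden}. Agliari and Barra \cite{AB} took the labels to be strings of attributes and the rule to be their scalar product, a $0/1$ version of Hebb's kernel. They argued that imitation alone produces small worlds \cite{WS}, that the topology in turn constrains the interaction, and that the resulting ferromagnet is replica symmetric. Their evidence concerns that one kernel. We ask what is true for an arbitrary imitative rule.

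The support of the Hebbian kernel is a random intersection graph \cite{KSS}. For this graph and its close variants, the giant component, distances, clustering and local limit are known \cite{RIG,Bloz}. The general theories we know of either fix a limiting kernel, which makes the graph locally a tree \cite{BJR}, or insert the communities by hand \cite{comm}. General rules on the Boolean cube have been studied in order to decide when the graph is indistinguishable from an Erd\H{o}s--R\'enyi (ER) graph \cite{BB}. Triangle-rich graphs contain dense clusters \cite{GRS}, but this does not relate the clusters to the attributes. Here the rule is any increasing function of a growing number of variables, and it may change with the size of the network.

The first part of the paper concerns topology. At finite connectivity, imitation alone gives distances no longer than in an ER graph (Theorem~\ref{th:dist}). For attributes of equal frequency, we find the optimal clustering at each degree, up to constants (Theorem~\ref{th:clust}). For polynomially many rare attributes, we show that a clustered imitative network contains a Hebbian one that accounts for its short cycles (Theorem~\ref{th:hebb}).

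The second part concerns the ferromagnet at finite connectivity (Theorem~\ref{th:thermo}). With unit couplings it orders whenever the ER ferromagnet of the same mean degree does. Under the hypotheses of Theorem~\ref{th:hebb}, its magnetization and free energy follow from replica symmetric equations.

\medskip
\emph{Modelization.}
Node $i\in\{1,\dots,V\}$ carries a pattern $\xi_i$, viewed as a subset of $\{1,\dots,L\}$. Attribute $\mu$ belongs to $\xi_i$ with probability $p_\mu\in(0,1)$, independently over $i$ and $\mu$. We put $p=\max_\mu p_\mu$. In \cite{AB}, $L=\alpha V$ and all frequencies equal $(1+a)/2=\gamma V^{-\theta}/2$. The letters $x,y,y'$ denote independent patterns, unless one of them is explicitly fixed.

An \emph{imitative rule} is a function $f$ from sets of attributes to $[0,1]$ that is increasing, in the weak sense, under inclusion. With independent uniform variables $U_{ij}$ on $[0,1]$, nodes $i$ and $j$ are linked if
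\begin{equation}
U_{ij}\le f(\xi_i\cap\xi_j).
\end{equation}
The Hebbian coupling is $J_{ij}=|\xi_i\cap\xi_j|$, and its graph has $f(u)=\mathbf 1\{u\ne\emptyset\}$. Weighted thresholds and all monotone Boolean formulas are also allowed. Rules that reward shared absences are not. Both $f$ and the parameters $L,p_\mu$ may depend on $V$. Define
\begin{equation}
d(x)=\E_y f(x\cap y),\qquad
c(x)=\frac{\E_{y,y'}\,f(x\cap y)f(x\cap y')f(y\cap y')}{d(x)^2}.
\end{equation}
A node with pattern $x$ has expected degree $(V-1)d(x)$. Given that it has at least two neighbors, its expected clustering coefficient is exactly $c(x)$.

We use the following hypotheses only where they are stated.
\begin{itemize}
\item \emph{Finite connectivity:} $Vd(x)$ converges in law to a variable $\Lambda$, and $\E\,Vd(x)\to\bar z=\E\Lambda<\infty$. Heavy tails are allowed.
\item \emph{Dilute attributes:} $p=O(V^{-\theta})$ for some $\theta>0$, and $L\le V^{O(1)}$.
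\end{itemize}
At finite connectivity, $Vd(x)$ and the degree of a node are uniformly integrable. By induction on $r$, this gives the following property.
\begin{itemize}
\item[(U)] If a random set of nodes has expected size at most $\eta V$, the expected number of nodes and links within a fixed distance $r$ of it is at most $\eta'V$, where $\eta'\to0$ as $\eta\to0$, uniformly in $V$.
\end{itemize}
Also, the network seen from a uniform node converges locally in law along subsequences, to locally finite rooted graphs \cite{BLS}. We write ``w.h.p.'' for ``with probability tending to one''.

\medskip
\emph{The imitative kernel.}
Monotonicity enters through two classical correlation inequalities. The first is Harris's inequality: increasing functions of independent bits are positively correlated \cite{Harris}. The second is the negative association of disjoint random sets \cite{NA}.

\begin{lemma}\label{le:corr}
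(a) Let $g\ge0$ be increasing with $\E g>0$, and let $\tilde y$ have density $g/\E g$ with respect to the law of a pattern. Using extra randomness, one can select a subset of $\tilde y$ that has the law of a pattern.

(b) Let $R_1,\dots,R_m$ be random sets built independently attribute by attribute. Suppose that each attribute is either placed in at most one of the sets, or placed in each of them independently. If $g_1,\dots,g_m\ge0$ are all increasing or all decreasing, then $\E\prod_j g_j(R_j)\le\prod_j\E g_j(R_j)$.
\end{lemma}

\begin{proof}
(a) By Harris's inequality $\tilde y$ stochastically dominates a pattern, and Strassen's theorem \cite{Harris} gives the coupling.

(b) Make the placements independent, one attribute $\mu$ at a time. Given the other attributes, $g_j=c_j+e_j\mathbf 1\{\mu\in R_j\}$, where all $e_j$ have the same sign. With $q_j=\P(\mu\in R_j)$, the mean of the product changes from $\prod_jc_j+\sum_jq_je_j\prod_{l\ne j}c_l$ to $\prod_j(c_j+q_je_j)$, which is at least as large.
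\end{proof}

Next we adapt Hoeffding's averaging argument \cite{Hoeff}.

\begin{lemma}\label{le:avg}
Let $X$ and $R$ be random sets built jointly and independently attribute by attribute, with $\P(\mu\in R\mid X)\le1/m$ for all $\mu$, where $m$ is a positive integer. Let $g$ be increasing with values in $[0,1]$, and put $G=\E[g(R)\mid X]$. Then $\E e^{\lambda mG}\le(\E e^{\lambda g(R)})^m$ for all real $\lambda$. In particular, $\P(|G-\E G|>t)\le2e^{-2mt^2}$.
\end{lemma}

\begin{proof}
Given $X$, draw disjoint sets $R_1,\dots,R_m$, attribute by attribute, each with the conditional law of $R$. Jensen's inequality gives $e^{\lambda mG}\le\E[\prod_je^{\lambda g(R_j)}\mid X]$. Average over $X$ and apply Lemma~\ref{le:corr}(b). The tail bound follows as for independent variables.
\end{proof}

Every function of a pattern has an orthogonal expansion
\begin{equation}\label{eq:fourier}
g(y)=\sum_Sb_S\prod_{\mu\in S}(y_\mu-p_\mu),\qquad
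\hat g(S)=b_S\prod_{\mu\in S}\sqrt{p_\mu(1-p_\mu)},
\end{equation}
with $\sum_S\hat g(S)^2=\E g^2$. If $g$ depends only on $x\cap y$, then $b_S=0$ unless $S\subset x$. We write $\partial_S$ for the derivative of a multilinear polynomial in the variables of $S$. Thus $\partial_Sg$ is an alternating sum of the $2^{|S|}$ functions obtained from $g$ by fixing $y\cap S$.

The last tool is a form of the global hypercontractive inequality of Keevash, Lifshitz, Long and Minzer \cite{KLLM}. We include their replacement argument.

\begin{lemma}\label{le:four}
Let $X_\mu$ be independent and centered with $|X_\mu|\le1$, and let $P(X)$ be multilinear of degree at most $k$. Then $\|P\|_4^4\le C_k\|P\|_2^2\max_S\|\partial_SP\|_2^2$.
\end{lemma}

\begin{proof}
Put $v_\mu=\E X_\mu^2$ and $v_S=\prod_{\mu\in S}v_\mu$. Let $Y_\mu=\pm2\sqrt{v_\mu}$ have independent fair signs. For real $s,t$,
\[
\E(s+tX_\mu)^4\le s^4+8v_\mu s^2t^2+3v_\mu t^4\le\E(s+tY_\mu)^4+3v_\mu t^4 .
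\]
Applying this to each variable gives $\E P(X)^4\le\sum_S3^{|S|}v_S\,\E(\partial_SP(Y))^4$. Bonami's lemma states that $\E Q^4\le9^k(\E Q^2)^2$ for a polynomial $Q$ of degree at most $k$ in fair signs \cite{OD}. Hence $\E(\partial_SP(Y))^4\le144^k\|\partial_SP(X)\|_2^4$. Finally, $\sum_Sv_S\|\partial_SP\|_2^2\le2^k\|P\|_2^2$.
\end{proof}

\medskip
\emph{Small-world properties: distances.}
Similarity in a low-dimensional space gives long distances and delays percolation. Similarity of independent attributes does neither.

\begin{theorem}\label{th:dist}
Assume finite connectivity with $\bar z>1$. Let $\zeta>0$ be the survival probability of the Galton--Watson process with mixed Poisson offspring law $\mathrm{Poi}(\Lambda)$. For every imitative rule, every $L$, all frequencies and every $\eps>0$,
\[
\liminf_{V\to\infty}\P(\dist(1,2)<\infty)\ge\zeta^2,\qquad
\P\Big((1+\eps)\frac{\log V}{\log\bar z}<\dist(1,2)<\infty\Big)\to0 .
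\]
\end{theorem}

The constant rule gives the ER graph, so neither the threshold nor the distance bound can be improved. The idea of the proof is that, by Lemma~\ref{le:corr}(a), the pattern of a neighbor contains a fresh pattern. An exploration that uses only these fresh parts does not feel the clustering.

\begin{proof}
For a set $S$ of nodes, let $\phi_S(y)=1-\prod_{i\in S}(1-f(\xi_i\cap y))$. This increasing function is the probability that a new node with pattern $y$ is linked to $S$. Call $\E_y\phi_S$ the \emph{reach} of $S$. It is subadditive in $S$. Fix a small $\delta>0$. The first $\lfloor\delta V\rfloor$ nodes form the \emph{reserve}, and the others the \emph{core}.

We use breadth-first explorations of a pool of nodes. At step $t$ we take the next node $v_t$ and choose a set $x_t\subset\xi_{v_t}$. We then discover the undiscovered nodes $j$ of the pool with $U_{v_tj}\le f(x_t\cap\xi_j)$. These are neighbors of $v_t$. Put
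\[
R_t(y)=\prod_{s\le t}(1-f(x_s\cap y)),\qquad r_t=1-\E_yR_t .
\]
Given the sets $x_s$ and the lists of discovered nodes, the patterns of the unprocessed nodes are independent. Their density is proportional to $R_t$ for undiscovered nodes, and to $R_{s-1}-R_s$ for nodes discovered at step $s$. Given also $x_t$, step $t$ discovers on average at most $V(r_t-r_{t-1})/(1-r_{t-1})$ nodes. Hence, for $r\le1/2$,
\begin{equation}\label{eq:count}
\E\,\#\{\text{nodes discovered at steps with }r_t\le r\}\le2Vr .
\end{equation}

\emph{Step 1: a branching process.}
Explore the core starting from a fixed number $n$ of reserve nodes, the roots. For a root take $x_t=\xi_{v_t}$. For a node discovered at step $s$, select $x_t$ by the procedure of Lemma~\ref{le:corr}(a) for $g=f(x_s\cap\cdot)$. Skip the step, leaving $R_t=R_{t-1}$, if
\[
\E_y[f(x_t\cap y)(1-R_{t-1}(y))]>\delta\,d(x_t).
\]
A node discovered at step $s$ then has density at most $(1-\delta)^{-1}g/\E g$. So the law of $x_t$ given the past is at most $(1-\delta)^{-1}$ times the law of a pattern, and is within $\delta$ of it in total variation.

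Let $\eta=V^{-1/2}\log V$, and stop at the first step with $r_t>\eta\log V$. By (\ref{eq:count}), w.h.p.\ fewer than $V^{1/2}\log^3V$ nodes are discovered before that step. We abort otherwise. Before stopping, a fresh pattern $x$ satisfies
\[
\E[Vd(x);\,x\text{ is skipped}]\le\delta^{-1}\E_y[Vd(y)(1-R_{t-1}(y))]=o(1),
\]
uniformly in the past, by uniform integrability.

A step that is not skipped has binomial offspring, with at least $(1-2\delta)V$ trials and success probability at least $(1-\delta)d(x_t)$. For large $V$, the offspring given the past therefore dominates the law $Q_\delta$ with tails
\[
Q_\delta([j,\infty))=\big(\P(\mathrm{Poi}((1-3\delta)\Lambda)\ge j)-2\delta\big)_+,\qquad j\ge1 .
\]
Until it stops, the exploration thus contains $n$ independent Galton--Watson trees with offspring law $Q_\delta$. This law has bounded support and increases to $\mathrm{Poi}(\Lambda)$ as $\delta\downarrow0$. Its mean $z_\delta$ and survival probability $\zeta_\delta$ tend to $\bar z$ and $\zeta$.

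\emph{Step 2: central nodes.}
Put $N=\lceil(1+3\delta)\log V/(2\log z_\delta)\rceil$. By the Kesten--Stigum theorem, a surviving tree w.h.p.\ has at least $V^{(1+\delta)/2}$ nodes in generation $N$. So, with probability at least $1-(1-\zeta_\delta)^n-o(1)$, the exploration stops before depth $N$. The processed nodes then have reach at least $\eta\log V$.

Call a core node \emph{central} if its ball of radius $N$ in the core has reach at least $\eta$. In probability, the roots have reach $O(1/V)$ and $O(1)$ children. By subadditivity, on the event above some root w.h.p.\ has a central child.

Let $\mathcal C$ be the set of central nodes, $\chi=\phi_{\mathcal C}$ and $\bar\chi=\E_y\chi$. Given the core, the roots are linked to $\mathcal C$ independently with probability $\bar\chi$. Thus $\limsup\E(1-\bar\chi)^n\le(1-\zeta_\delta)^n$ for every $n$. By Markov's inequality, $\bar\chi\ge\zeta_\delta-o(1)$ w.h.p.

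If the balls of two central nodes are disjoint, Harris's inequality shows that each reserve node is linked to both with probability at least $\eta^2$. Since $V^2e^{-\lfloor\delta V\rfloor\eta^2}\to0$, w.h.p.\ all central nodes are within distance $2N+2$ of one another. Nodes $1$ and $2$ are therefore connected with probability at least $\zeta_\delta^2-o(1)$. Letting $\delta\downarrow0$ proves the first assertion.

\emph{Step 3: large components are close to $\mathcal C$.}
Fix an integer $M$. Explore the whole network from node $1$, with $x_t=\xi_{v_t}$ and no skipping. Let $T$ be the first step with $r_T>M/V$. By (\ref{eq:count}), the probability that the component has more than $M^2$ nodes while $T>M^2$ is at most $2/M$. Also, w.h.p.\ at least $\delta V/2$ reserve nodes remain undiscovered before step $T$. We abort if this fails.

Now condition on the core. Declare success when we discover a central node or a reserve node linked to $\mathcal C$. Before success, the links between undiscovered reserve nodes and $\mathcal C$ have not been examined. Step $t$ therefore fails with conditional probability at most $\exp(-\frac{\delta V}2\E_y[(R_{t-1}-R_t)\chi])$. It follows that
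\[
\mathbf 1\{\text{no success by step }t\}\,\exp\Big(\frac{\delta V}2\E_y[(1-R_t)\chi]\Big)
\]
is a supermartingale. By Harris's inequality, $\E_y[(1-R_T)\chi]\ge M\bar\chi/V$. So the probability that node $1$ has a component larger than $M^2$ and lies farther than $M^2+1$ from $\mathcal C$ is at most $2/M+e^{-\delta M\zeta_\delta/2}+o(1)$. The same holds for node $2$.

The two nodes lie in a common component of size at most $M^2$ with probability $o(1)$. Outside these events, they are either disconnected or within distance $2N+2M^2+4$. Choose $\delta$ with $(1+3\delta)/\log z_\delta<(1+\eps)/\log\bar z$, and let $V\to\infty$ and then $M\to\infty$.
\end{proof}

\medskip
\emph{Small-world properties: clustering.}
Harris's inequality gives $c(x)\ge\E f(y\cap y')$. So clustering is never below its ER value, as found numerically in \cite{AB} for the Hebbian kernel. The next theorem determines how large it can be. It assumes nothing about $L$ or the degree distribution.

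\begin{theorem}\label{th:clust}
Let all frequencies equal $p\le1/2$. For every imitative rule there is an exceptional set of patterns, of probability at most $2e^{-1/(2\sqrt p)}$, outside which the following holds. If $p^{k+1}\le d(x)\le p^k$ for an integer $k\ge0$, then
\begin{equation}\label{eq:clust}
c(x)\le C_k\Big(\frac{d(x)}{p^k}+\frac{p^{k+1}}{d(x)}\Big),
\end{equation}
where $C_k$ depends only on $k$.

Conversely, let $p^{k+1}\le D\le p^k$. There are $L$ and a rule $f(u)=t\,\mathbf 1\{|u|\ge j\}$ for which, with probability bounded below, $d(x)\asymp D$ and $c(x)\gtrsim D/p^k+p^{k+1}/D$. The constants again depend only on $k$.
\end{theorem}

Take $p=\gamma V^{-\theta}/2$ with $\theta>0$, so that w.h.p.\ no node is exceptional. At expected degree of order $V^\kappa$, $0\le\kappa\le1$, the optimal clustering has order
\begin{equation}
V^{-\dist(1-\kappa,\ \theta\mathbb Z)}.
\end{equation}
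This distinguishes the following cases.
\begin{itemize}
\item $(1-\kappa)/\theta$ is not an integer: clustering vanishes as a power of $V$, whatever the rule.
\item $(1-\kappa)/\theta=k$ is an integer: the rule $J_{ij}\ge k$, with $L$ of order $1/p$, attains clustering of order one. At finite connectivity this selects $\theta=1,\frac12,\frac13,\dots$
\item The degrees of \cite{AB}, namely $\kappa=2-2\theta$ with $1/2\le\theta\le1$: the optimum is $V^{-\min(2\theta-1,\,1-\theta)}$. It vanishes throughout the extreme dilution regime $1/2<\theta<1$.
\end{itemize}

\begin{proof}
Constants depend only on $k$. Put $g(y)=f(x\cap y)$, $d=d(x)$, $w=y\cap y'$ and $A=x\cap w$. Define
\[
G=\E[f(x\cap y)\mid x,A],\qquad H=\E[f(w)\mid x,A].
\]
Note that $G=\E[g(y)\mid x,w]$. Given $w$, the sets $y\setminus w$ and $y'\setminus w$ are disjoint, so Lemma~\ref{le:corr}(b) gives $\E[g(y)g(y')\mid x,w]\le G^2$. Hence $c(x)d^2\le\E[G^2H\mid x]$.

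\emph{Step 1: replacing $H$ by $G$.}
Condition on $A$ only, so that $x$ is random. The attributes remain independent, and by symmetry $G$ and $H$ have the same mean $\psi$. Given $x$, an attribute outside $A$ lies in $x\cap y$ with probability at most $p/(1+p)$, and in $w$ with probability at most $p^2$. So Lemma~\ref{le:avg} applies to both, with $m=\lceil1/p\rceil$.

Taking $\lambda=\pm1$ gives $\E[e^{mH}\mid A]\le e^{2m\psi}$ and $\E[e^{-mG}\mid A]\le e^{-m\psi/2}$. Thus $H\le2\psi+\sqrt p\le4G+5\sqrt p$, except with probability $2e^{-1/\sqrt p}$. Call $x$ exceptional if the conditional probability of this failure exceeds $e^{-1/(2\sqrt p)}$. Markov's inequality bounds the exceptional set as claimed. From now on we fix a non-exceptional $x$, for which
\begin{equation}\label{eq:G}
c(x)d^2\le4\E G^3+5\sqrt p\,\E G^2+e^{-1/(2\sqrt p)} .
\end{equation}

\emph{Step 2: a norm bound.}
For a function $q$ with coefficients $b_S$ in (\ref{eq:fourier}), set $W_j=p^{2j}\sum_{|S|=j}b_S^2$ and $\|q\|_*^2=\sum_jW_j$. We claim that if $q$ is increasing with values in $[0,1]$, then
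\begin{equation}\label{eq:level}
\|q\|_*\le Ct\qquad\text{whenever }t\ge\max(\E q,\,p^{k+1}).
\end{equation}
Parseval's identity gives
\begin{equation}\label{eq:tail}
\sum_{j>k}W_j\le(2p)^{k+1}\E q\le Ct^2 .
\end{equation}
For $s\in[0,1]$, couple two patterns $y_1,y_2$ so that each attribute is placed in at most one of them with probability $s$, and independently otherwise. The covariance per attribute is $-sp^2$, so $\E q(y_1)q(y_2)=\sum_j(-s)^jW_j$. By Lemma~\ref{le:corr}(b), this lies in $[0,t^2]$. The polynomial $\sum_{j\le k}(-s)^jW_j$ is therefore bounded by $Ct^2$ on $[0,1]$. Its degree is at most $k$, so its coefficients are $O(t^2)$. This proves (\ref{eq:level}).

\emph{Step 3: the third moment.}
We have $\E[y_\mu-p\mid w]=X_\mu$, where $X_\mu=(w_\mu-p^2)/(1+p)$ and $\E X_\mu^2\le p^2$. So $G=\sum_Sb_S\prod_{\mu\in S}X_\mu$, where $b_S$ are the coefficients of $g$. Let $P$ be the part of degree at most $k$. By (\ref{eq:level}) and (\ref{eq:tail}),
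\[
\|P\|_2\le\|G\|_2\le Cd,\qquad\|G-P\|_2^2\le Cp^{k+1}d .
\]
Fixing at most $k$ variables of $g$ leaves an increasing function of mean at most $dp^{-k}$. Hence $\|\partial_SP\|_2\le\|\partial_Sg\|_*\le Cdp^{-k}$ for $|S|\le k$. Lemma~\ref{le:four} now gives
\[
\E|P|^3\le\|P\|_2\|P\|_4^2\le Cd^3p^{-k}.
\]
Since $0\le G\le1$, distinguishing whether $|P|\ge G/2$ gives $G^3\le8|P|^3+4(G-P)^2$. Therefore $\E G^3\le C(d^3p^{-k}+p^{k+1}d)$. The other terms of (\ref{eq:G}) are $O(\sqrt p\,d^2)$, and $d/p^k+p^{k+1}/d\ge2\sqrt p$. This proves (\ref{eq:clust}).

\emph{Step 4: sharpness.}
The examples are threshold intersection graphs \cite{Bloz}. If $D\ge p^{k+1/2}$, take $L=\lceil(k+1)/p\rceil$ and $f(u)=Dp^{-k}\mathbf 1\{|u|\ge k\}$. With probability bounded below $|x|=k$. In that case $d(x)=D$ and $c(x)=Dp^{-k}$.

If $D<p^{k+1/2}$, put $\rho=(k+1)(D/p^{k+1})^{1/(k+1)}$. Take $L=\lceil2\rho/p\rceil$ and $f(u)=\mathbf 1\{|u|\ge k+1\}$. With probability bounded below, $\rho\le|x|\le8\rho$. Then $p|x|=O(1)$, so $d(x)\asymp\binom{|x|}{k+1}p^{k+1}\asymp D$. Assign to each neighbor one $(k+1)$-subset that it shares with $x$. Two independent neighbors receive the same subset, and so are linked, with probability at least $\binom{|x|}{k+1}^{-1}\asymp p^{k+1}/D$.
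\end{proof}

\medskip
\emph{The emergent Hebbian kernel.}
The integer condition above depends on the frequencies being equal. The mechanism behind it does not. For a set $A$ of attributes put
\[
\pi(A)=\prod_{\mu\in A}p_\mu,\qquad\bar f(A)=\E[f(x\cap y)\mid A\subset x\cap y].
\]
Fix $\eps\in(0,1)$ and a scale $D\in[1/V,1]$, which may depend on $V$. A node or pattern is \emph{light} if $d\le D$. A \emph{trait} is a set $A$ with
\begin{equation}
\eps D\le\pi(A)\le2D/\eps,\qquad\bar f(A)\ge\eps .
\end{equation}
Its \emph{community} consists of the nodes that carry all of $A$. Two nodes share a community exactly when the Hebbian coupling
\begin{equation}\label{eq:eff}
J^{\rm eff}_{ij}=\sum_{A\ \text{trait}}\xi_i^A\xi_j^A,\qquad\xi_i^A=\mathbf 1\{A\subset\xi_i\},
\end{equation}
is non-zero. The composite attributes $\xi^A_i$ may be correlated across $A$.

The expected number of paths through $\ell$ light nodes is at most $V^\ell D^{\ell-1}$. When degrees are of order $VD$, non-vanishing clustering means that the number of triangles reaches this order for $\ell=3$.

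\begin{theorem}\label{th:hebb}
Assume dilute attributes. For fixed $\eps$, the following hold as $V\to\infty$, uniformly in $D$ and in the imitative rule.
\begin{itemize}
\item[(i)] W.h.p.\ every light node carries at most $4/\eps^2$ traits. The expected number of pairs of light nodes sharing two traits is $o(V^2D)$.
\item[(ii)] For fixed $\ell\ge3$, the expected number of $\ell$-cycles of light nodes that lie in no single community is at most $(C\eps^{1/6}+o(1))V^\ell D^{\ell-1}$. Here $C$ depends only on $\theta$.
\item[(iii)] Given that a fixed number of specified nodes carry a trait $A$, the graph they induce is within $O(\sqrt p)$ in total variation of an ER graph with link probability $\bar f(A)$.
\end{itemize}
\end{theorem}

Traits play the role of the boosters in the theory of coarse thresholds \cite{Fried}. Step 2 below uses the small-set expansion argument of \cite{KLLM}.

\begin{proof}
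Let $\mathcal L=\{S:\pi(S)\ge\eps D\}$. This family is closed under taking subsets. For large $V$ its members have at most $k=\lfloor2/\theta\rfloor$ elements. Call $A\in\mathcal L$ a \emph{booster} if $\bar f(A)\ge\eps$.

\emph{Step 1: the traits of a light node.}
For $A\subset x$ put $F_x(A)=\E_y[f(x\cap y)\mid A\subset y]$. Given $A\subset x$, its mean is $\bar f(A)$. Call $x$ \emph{regular} if $|F_x(A)-\bar f(A)|\le\eps/2$ for all $A\in\mathcal L$ contained in $x$. By Lemma~\ref{le:avg}, a pattern is irregular with probability at most $2(L+1)^ke^{-\lfloor1/p\rfloor\eps^2/2}$. This is smaller than every power of $V$, so we may ignore irregular nodes.

Let $x$ be light and regular. A booster $A\subset x$ satisfies $D\ge\pi(A)F_x(A)\ge\pi(A)\eps/2$, so it is a trait. Of two distinct traits, one has an attribute that the other lacks, so
\begin{equation}\label{eq:union}
\pi(A\cup A')\le2pD/\eps=o(D).
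\end{equation}
If $x$ carried $n=\lceil4/\eps^2\rceil$ traits, inclusion--exclusion would give $d(x)\ge n\eps^2D/2-o(D)>D$. This proves the first part of (i), and (\ref{eq:union}) gives the second.

\emph{Step 2: weak links.}
Let $f_0(u)=f(u)$ if $u$ contains no booster, and $f_0(u)=0$ otherwise. Call a link \emph{weak} if its ends share no booster. Let $\phi,\psi$ take values in $[0,1]$ and have means at most $D$, with $\phi$ supported on light regular patterns. We claim that
\begin{equation}\label{eq:expand}
\E[\phi(x)f_0(x\cap y)\psi(y)]\le C\eps^{1/6}D^2 .
\end{equation}

Fix a light regular $x$ and put $g_x(y)=f_0(x\cap y)$. Let $P$ be the part of its expansion indexed by $\mathcal L$. For $B\in\mathcal L$ with $B\subset x$, the mean $\E[g_x\mid B\subset y]$ vanishes if $B$ is a booster, and is at most $2\eps$ otherwise. Thus, for $S\in\mathcal L$ contained in $x$, fixing $y\cap S$ leaves a function with values in $[0,1]$ and mean at most $2^{k+1}\eps$. This gives $\|\partial_SP\|_2^2\le\|\partial_Sg_x\|_2^2\le C\eps$. For all other $S$ we have $\partial_SP=0$. H\"older's inequality and Lemma~\ref{le:four} yield
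\[
\|P\|_2^2=\E[g_xP]\le D^{3/4}\|P\|_4\le CD^{3/4}\eps^{1/4}\|P\|_2^{1/2}.
\]
Therefore $\sum_{S\in\mathcal L}\hat g_x(S)^2\le C\eps^{1/3}D$.

Now let $\Phi(y)=\E_x\phi(x)g_x(y)$. Since $\hat g_x(S)=0$ unless $S\subset x$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\hat\Phi(S)^2\le\min\{\E\phi,\pi(S)\}\;\E_x[\phi(x)\hat g_x(S)^2].
\end{equation}
The terms with $S\in\mathcal L$ sum to at most $C\eps^{1/3}D^3$. The others sum to at most $\eps D\,\E[\phi(x)d(x)]\le\eps D^3$. As $\|\psi\|_2^2\le D$, this proves (\ref{eq:expand}).

\emph{Step 3: cycles.}
Label a cycle that has a weak link by its patterns $x_1,\dots,x_\ell$, with that link between $x_1$ and $x_2$. Fix $x_3,\dots,x_\ell$. Apply (\ref{eq:expand}) with $\psi=f(x_3\cap\cdot)$ and with $\phi$ the restriction of $f(x_\ell\cap\cdot)$ to light regular patterns. The remaining $\ell-3$ links form a path and contribute at most $D^{\ell-3}$. The expected number of these cycles is thus at most $C\eps^{1/6}V^\ell D^{\ell-1}$.

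In any other cycle, choose a shared trait for each link. If the cycle lies in no community, two consecutive choices differ, say at $x_\ell$. Then $x_\ell$ contains a trait of $x_1$ and a different trait of $x_{\ell-1}$. By Step 1, this has conditional probability $o(D)$. The path $x_1,\dots,x_{\ell-1}$ contributes at most $D^{\ell-2}$. This proves (ii).

\emph{Step 4: inside a community.}
Among the carriers of $A$, the remaining attributes follow the same model with the rule $f(A\cup\cdot)$. Inequality (\ref{eq:CS}) also holds with this rule in place of $f_0$. It gives $\operatorname{Var}\Phi\le p$ for every $\phi$ with values in $[0,1]$. Using this for $\phi$ and for the constant $1$, we obtain
\[
\big|\E\,\phi(x)\big[f(A\cup(x\cap y))-\bar f(A)\big]\psi(y)\big|\le2\sqrt p
\]
for all $\phi,\psi$ with values in $[0,1]$. The probability of a given induced graph is the mean of a product of factors $f$ or $1-f$. Replace them one at a time by $\bar f(A)$ or $1-\bar f(A)$. Given the other patterns, the remaining factors have the form $\phi(x)\psi(y)$, so each replacement costs at most $2\sqrt p$. This proves (iii).
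\end{proof}

A \emph{block} of a graph is a maximal $2$-connected subgraph or a bridge. Two distinct links belong to the same block exactly when they lie on a common cycle, and the blocks are joined in a tree.

\begin{corollary}\label{co:tree}
Assume dilute attributes and finite connectivity. Almost surely, every local limit of the network has only finite blocks. If all frequencies equal $\gamma V^{-\theta}/2$ and $1/\theta$ is not an integer, every local limit is a tree.
\end{corollary}

\begin{proof}
All counts below are expectations. Fix $\ell$ and $\eta>0$. By (U), we can take $D=K/V$ with $K$ so large that at most $\eta V$ links lie within distance $\ell$ of a node that is not light. Then take $\eps$ so small that at most $\eta V+o(V)$ links lie on the cycles of length at most $\ell$ counted in Theorem~\ref{th:hebb}(ii).

Any other link on a cycle of length at most $\ell$ has ends that share a trait. Let $A$ be the first such trait in a fixed order. Given the two ends, the number of further carriers of $A$ has mean at most $2K/\eps$. So we can choose $M$ such that this community has more than $M$ nodes for at most $\eta V$ links.

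Given any $\ell'$, repeat the first two choices for $\ell'$, with $K'\ge K$ and $\eps'\le\eps K/K'$. Then $A$ remains a trait. Discard another $2\eta V+o(V)$ links. By Theorem~\ref{th:hebb}(i), the ends of a remaining link share no other trait in the new sense. So every cycle of length at most $\ell'$ through it lies in the community of $A$.

We have shown that at most $5\eta V+o(V)$ links both lie on a cycle of length at most $\ell$ and have their cycles of length at most $\ell'$ cover more than $M$ nodes. Here $M$ does not depend on $\ell'$. A link of an infinite block that lies on a cycle of length at most $\ell$ has this property for all large $\ell'$. By (U), the probability of finding such a link within a fixed distance of the root of the limit tends to zero with $\eta$. Since $\ell$ is arbitrary, all blocks are finite.

In the last case $\pi(A)=(\gamma V^{-\theta}/2)^{|A|}$ is never of order $1/V$. There are then no traits for large $V$, and the first paragraph shows that the limit has no cycles.
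\end{proof}

\medskip
\emph{Thermodynamics.}
Place spins $\sigma_i=\pm1$ on the nodes and any couplings $J_{ij}\ge0$ on the links, and set
\begin{equation}
Z_V=\sum_\sigma\exp\Big(\beta\sum_{\text{links }ij}J_{ij}(\sigma_i\sigma_j-1)+h\sum_i\sigma_i\Big).
\end{equation}
Let $m_V(h)=V^{-1}\E\sum_i\langle\sigma_i\rangle$ be the magnetization and $\mathcal A_V(h)=V^{-1}\E\log Z_V$ the free energy.

On a locally finite graph with finite blocks, the replica symmetric equations have one unknown $u_{B\to i}$ for each block $B$ and each node $i\in B$. They read
\begin{equation}\label{eq:RS}
\tanh u_{B\to i}=\langle\sigma_i\rangle_B,\qquad
h_{j\to B}=h+\sum_{B'\ni j,\ B'\ne B}u_{B'\to j}.
\end{equation}
The bracket refers to the block $B$ alone, with field $0$ at $i$ and field $h_{j\to B}$ at every other node $j$.

\begin{theorem}\label{th:thermo}
Consider any imitative rule with finite connectivity.
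\begin{itemize}
\item[(i)] Suppose that $J_{ij}\ge1$ on all links and $\bar z\tanh\beta>1$. Then, for any $L$ and any frequencies, $\inf_{h>0}\liminf_Vm_V(h)>0$.
\item[(ii)] Suppose that the attributes are dilute. Pass to a subsequence on which the weighted network converges locally, with root $o$; this is always possible for bounded couplings. For all $\beta\ge0$ and $h>0$, equations (\ref{eq:RS}) almost surely have a unique non-negative solution on the limit, and
\[
m_V(h)\to m(h)=\E\tanh\Big(h+\sum_{B\ni o}u_{B\to o}\Big).
\]
For all $h\ge0$, $\mathcal A_V(h)\to h+\int_h^\infty(1-m(s))\,ds$.
\end{itemize}
\end{theorem}

The new inputs are the branching process of Theorem~\ref{th:dist} and Corollary~\ref{co:tree}. The rest follows the method of \cite{DM} for locally tree-like graphs.

\begin{proof}
For ferromagnets in non-negative fields, magnetizations increase with couplings and fields (Griffiths). Covariances are non-negative and decrease with the fields (GHS) \cite{GHS}.

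Consider the ball of radius $t$ around a node $o$ of any graph, in a uniform field $h>0$. Let $m_t$ be its magnetization at $o$, and $m_t^+$ the value when the outer sphere is frozen to $+1$. As $m_t$ is concave in $h$ and vanishes at $h=0$, we have $\sum_j\operatorname{Cov}(\sigma_o,\sigma_j)\le1/h$. One of the $t$ spheres contributes at most $1/(ht)$ to this sum.

Freezing $\sigma_j$ to $+1$ raises the magnetization at $o$ by $\operatorname{Cov}(\sigma_o,\sigma_j)/(1+\langle\sigma_j\rangle)$ and does not increase the other covariances. Freezing that whole sphere gives a magnetization of at least $m_t^+$. Hence
\begin{equation}\label{eq:local}
0\le m_t^+-m_t\le1/(ht).
\end{equation}
If ferromagnetic couplings and non-negative fields are added at distance at least $t$ from $o$, the magnetization at $o$ stays in $[m_t,m_t^+]$.

(i) We may lower all couplings to $1$. Choose $\delta$ with $z_\delta\tanh\beta>1$, and run Step 1 of the proof of Theorem~\ref{th:dist} from one root. During a fixed number $t$ of generations, the explored reach is $O(1/V)$ in probability, so w.h.p.\ the exploration does not stop. The network then contains the first $t$ generations of a $Q_\delta$-tree at the root.

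By Lyons's theorems \cite{Lyons}, a Galton--Watson tree with mean offspring $z_\delta>1/\tanh\beta$ has, on survival, positive root magnetization in its zero-field plus state. Let $m_0>0$ be the mean of that magnetization. Griffiths's inequality and (\ref{eq:local}) give $\liminf m_V(h)\ge m_0-1/(ht)$. Let $t\to\infty$.

(ii) By Corollary~\ref{co:tree} the blocks are finite, so (\ref{eq:RS}) is well defined. Iteration from $u=0$ is increasing, and $u_{B\to i}\le\beta\sum_jJ_{ij}$. It therefore converges to a non-negative solution.

Take any non-negative solution. Cut the branch that starts at $i$ through $B$ after $t$ generations of blocks, and replace the removed blocks by the fields $u$ that they send. Summing out the blocks from the outside shows that the magnetization at $i$ is $\tanh(h+u_{B\to i})$. The added fields lie at distance at least $t$ from $i$. By (\ref{eq:local}), two solutions thus give values within $1/(ht)$ of each other for every $t$, so they coincide.

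The same argument at the root shows that $\tanh(h+\sum_{B\ni o}u_{B\to o})$ lies within $1/(ht)$ of $m_t$. So does the true magnetization in each finite network. As $m_t$ is a bounded continuous function of the weighted ball, local convergence gives $m_V(h)\to m(h)$.

Finally, $\mathcal A_V'=m_V$, and $\mathcal A_V(h)-h\to0$ as $h\to\infty$. Hence $\mathcal A_V(h)=h+\int_h^\infty(1-m_V(s))\,ds$. Since $0\le1-m_V(s)\le1-\tanh s$, dominated convergence completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{hidden} G. Caldarelli, A. Capocci, P. De Los Rios and M. A. Mu\~noz, Phys. Rev. Lett. \textbf{89}, 258702 (2002); M. Bogu\~n\'a and R. Pastor-Satorras, Phys. Rev. E \textbf{68}, 036112 (2003).
\bibitem{AB} E. Agliari and A. Barra, \emph{A Hebbian approach to complex network generation}, arXiv:1009.1343.
\bibitem{WS} D. J. Watts and S. H. Strogatz, Nature \textbf{393}, 440 (1998).
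\bibitem{KSS} M. Karo\'nski, E. R. Scheinerman and K. B. Singer-Cohen, Combin. Probab. Comput. \textbf{8}, 131 (1999).
\bibitem{RIG} A. N. Lager{\aa}s and M. Lindholm, Electron. J. Combin. \textbf{15}, N10 (2008); A. D. Barbour and G. Reinert, Random Struct. Alg. \textbf{39}, 179 (2011); M. Deijfen and W. Kets, Probab. Engrg. Inform. Sci. \textbf{23}, 661 (2009); V. Kurauskas, J. Appl. Probab. \textbf{59}, 755 (2022).
\bibitem{Bloz} M. Bloznelis, Ann. Appl. Probab. \textbf{23}, 1254 (2013).
\bibitem{BJR} B. Bollob\'as, S. Janson and O. Riordan, Random Struct. Alg. \textbf{31}, 3 (2007).
\bibitem{comm} B. Bollob\'as, S. Janson and O. Riordan, Random Struct. Alg. \textbf{38}, 269 (2011); R. van der Hofstad, J. Komj\'athy and V. Vadon, arXiv:1809.02514 and arXiv:1905.06253.
\bibitem{BB} K. Bangachev and G. Bresler, \emph{Random algebraic graphs and their convergence to Erd\H{o}s--R\'enyi}, preprint (2023).
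\bibitem{GRS} R. Gupta, T. Roughgarden and C. Seshadhri, SIAM J. Comput. \textbf{45}, 197 (2016).
\bibitem{BLS} I. Benjamini, R. Lyons and O. Schramm, Ergodic Theory Dynam. Systems \textbf{35}, 359 (2015).
\bibitem{Harris} T. E. Harris, Proc. Cambridge Philos. Soc. \textbf{56}, 13 (1960); V. Strassen, Ann. Math. Statist. \textbf{36}, 423 (1965).
\bibitem{NA} K. Joag-Dev and F. Proschan, Ann. Statist. \textbf{11}, 286 (1983).
\bibitem{Hoeff} W. Hoeffding, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).
\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long and D. Minzer, J. Amer. Math. Soc. \textbf{37}, 245 (2024).
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Chapter 9.
\bibitem{Fried} E. Friedgut, with an appendix by J. Bourgain, J. Amer. Math. Soc. \textbf{12}, 1017 (1999).
\bibitem{DM} A. Dembo and A. Montanari, Ann. Appl. Probab. \textbf{20}, 565 (2010); S. Dommers, C. Giardin\`a and R. van der Hofstad, J. Stat. Phys. \textbf{141}, 638 (2010).
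\bibitem{GHS} R. B. Griffiths, J. Math. Phys. \textbf{8}, 478 and 484 (1967); R. B. Griffiths, C. A. Hurst and S. Sherman, J. Math. Phys. \textbf{11}, 790 (1970).
\bibitem{Lyons} R. Lyons, Comm. Math. Phys. \textbf{125}, 337 (1989); Ann. Probab. \textbf{18}, 931 (1990).
\end{thebibliography}

\end{document}
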